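# Flat-Direction Momentum as an Implicit Newton Method: Estimated Projections Beat Exact Ones in Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat-direction multiscale momentum projects a slow momentum off the leading singular subspaces of a fast one. Its existing analysis replaces this estimated projection with the exact Hessian eigenprojection. We show that the estimation error itself supplies second-order information. Suppose that the momentum is dominated by Gaussian noise with Kronecker covariance, and that the rank is a small fixed fraction of the matrix dimensions. Along any fixed direction, the projection given by one warm-started power iteration then lies, with high probability, between constant multiples of two damped K-FAC preconditioners. The constants do not depend on the spectra. We next analyze the whole training trajectory in Gaussian power-law regression with proportionally many outputs, using the input-side projection, unnormalized updates and growing batches. From $N$ samples, the method attains the minimax risk $N^{-s\nu/(1+s\nu)}$ in $O(\log N)$ steps, for every source exponent $s>0$ and capacity exponent $\nu>1$. With the exact projection, every linear momentum scheme with preset coefficients needs $\Omega(N^{\nu/(4+4s\nu)})$ steps in the worst case, whatever its rank, batch sizes and number of timescales.

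## 1 Introduction

A pretraining optimizer has to cope with both gradient noise and ill-conditioning. A few sharp directions cap the learning rate, while much of the remaining loss lies along flat directions. Zhu, Fang, Wang and Yuan [1] respond with two momentum buffers. The fast buffer is used in all directions, and it also locates the sharp ones through one power iteration per step. The slow buffer is projected off these directions and added to the update. They report consistent gains over Muon in language model pretraining.

Their theory concerns an idealization in which the projection is the *exact* eigenprojection of the Hessian. In power-law regression with a fixed rank and a constant learning rate, it gives a constant-factor gain and leaves the scaling exponent unchanged. They treat estimation error as a hazard, and they leave open how the slow buffer should be preconditioned. However, the estimate is computed from a matrix that consists mostly of noise, and rescaling that matrix does not improve it. We therefore ask:

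<p align="center"><b>What does a flat-direction projection do when it is estimated from gradient noise?</b></p>

It lets through a small part of each sharp direction, and *this part is inversely proportional to the curvature*. A large step along the supposedly flat directions is therefore a Newton step along the sharp ones, up to constants. Our contributions are the following.

- **The estimated projection is a preconditioner.** For dominant Gaussian noise with Kronecker covariance and proportional rank, we bound the two-sided estimator of [1] above and below by damped K-FAC preconditioners (Theorem 5.4). The spectra and the warm start are arbitrary. Under a regularity condition on the middle of the spectra, the slow branch inherits the nonconvex convergence guarantee of K-FAC-preconditioned SGD (Theorem 5.6).

- **An optimal scaling law in logarithmically many steps.** We analyze the coupled evolution of the weights, both buffers and the input-side projection in multi-output Gaussian regression. We assume proportional dimensions, growing batches and an initial error comparable to the label noise. The convergence rate does not depend on the sharp eigenvalues (Theorem 5.7). Under power laws, it yields the minimax risk in $O(\log N)$ steps, with no logarithmic loss in the risk (Corollary 5.8).

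- **An exponential separation from the exact projection.** On the same problems, any linear momentum scheme with preset coefficients and the exact projection needs polynomially many steps in the worst case. On sufficiently hard tasks it cannot attain the minimax rate at all (Theorem 5.9).

As in the theoretical part of [1], we omit the sphere constraint and the normalization of updates.

### 1.1 Notations

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. For a positive operator $\mathcal K$, let $|U|_{\mathcal K}^2=\langle U,\mathcal KU\rangle$. The $j$-th singular value of $X$ is $\mathsf s_j(X)$, and $\mathsf s_{\min}(X)=\min_{|x|=1}|Xx|$. If $X$ has full column rank, $\operatorname{msign}(X)=X(X^\top X)^{-1/2}$ is an orthonormal basis of its range. The matrix $E_j$ consists of the first $j$ columns of an identity matrix. A subspace and an orthonormal basis of it share the same letter. Unnumbered positive constants $c,C$ may change between occurrences.

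## 2 Preliminaries and Related Works

**Optimization along flat directions.** Song, Ahn and Yun [3] observed that training still progresses after the top Hessian eigenspace is removed from the update. Later methods [2], like the earlier [4], enlarge the step in estimated flat directions. The Muon variant of LITE [2] uses a one-sided projection computed from the momentum. The method of [1] combines a two-sided projection with several momentum timescales, an idea from AggMo [5] and AdEMAMix [6]. In these works the estimate is meant to approximate an exact projection.

**Acceleration in power-law regression.** Suitably scaled momentum can improve the loss exponent of SGD [7, 8, 9]. Without preconditioning, polynomial lower bounds limit what preset coefficients can achieve [10]. Wan and Fang [11] reach the minimax rate for all exponents, up to logarithms, with $\Theta(N)$ updates and an explicit low-rank preconditioner that stores eigenvalues. They need only one output and weaker moment assumptions than ours. Explicit second-order methods such as K-FAC [12] also remove ill-conditioning. We show that a hard projection, with no stored eigenvalues, has this effect.

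**Random projections.** The closest idea to ours is due to Dereziński, Liang, Liao and Mahoney [13]. For a centered i.i.d. sketch of size below the stable rank, they show that the expected residual projection is close to a regularized inverse covariance. Related analyses cover sketch-and-project and subsampled natural gradient methods [14, 15]. Our projection comes from a warm-started power iteration on a noncentered matrix that is ill-conditioned on both sides. Its two factors are dependent, and it feeds back into the gradients from which it is next computed. We also borrow a range-finder argument from [16] and the use of equivariant information inequalities from Wahl [17].

## 3 An Illustrative Example Motivating Implicit Preconditioning

Take the curvature $B=\operatorname{diag}(\kappa,1,\dots,1)\in\mathbb R^{n\times n}$ with $\kappa\gg1$. Suppose the momentum is pure curvature-aligned noise, $M=ZB^{1/2}$, where $Z\in\mathbb R^{m\times n}$ is standard Gaussian. Start one power iteration at the *true* sharp direction $e_1$. With $z=Ze_1$,

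$$
M^\top Me_1\ \propto\ (\sqrt\kappa\,|z|,\ h),\qquad h\sim\mathcal N(0,I_{n-1})\ \text{independent of }z .
$$

The projection $Q$ off this vector satisfies

$$
Q_{11}=\frac{|h|^2}{\kappa|z|^2+|h|^2}\approx\frac{n}{m\kappa},
\qquad
\|QBQ\|\le1+\kappa Q_{11}\le 1+\frac{|h|^2}{|z|^2}.
$$

For $m\asymp n$, a step of constant size is stable, and the sharp direction has effective curvature $\kappa Q_{11}\asymp1$. The exact projection has $Q_{11}=0$. It leaves this direction to the unprojected branch, whose step size is of order $1/\kappa$. With many sharp eigenvalues of different sizes, that branch is still ill-conditioned. We will show that the estimated projection gives each of them the right weight simultaneously.

## 4 The Flat-Direction Multiscale Momentum Method with Estimated Projections

Let $G_k$ be the stochastic gradient at $W_k\in\mathbb R^{m\times n}$. The buffers start at zero and follow

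$$
\begin{aligned}
M_k^{\rm fast}&=(1-\alpha_{\rm fast})M_{k-1}^{\rm fast}+G_k,\qquad
\widetilde M_k=(1-\alpha_{\rm fast})M_k^{\rm fast}+G_k,\\
M_k^{\rm slow}&=(1-\alpha_{\rm slow})M_{k-1}^{\rm slow}+\alpha_{\rm slow}G_k .
\end{aligned}
$$

We use the estimator of [1, Appendix A.1]. Starting from any $P_{-1}\in\mathbb R^{n\times r}$ with orthonormal columns, set

$$
P_k=\operatorname{msign}(\widetilde M_k^\top\widetilde M_kP_{k-1}),\qquad
P_k^{\rm L}=\operatorname{msign}(\widetilde M_kP_k).
\tag{1}
$$

Put $Q_k=I-P_kP_k^\top$ and $Q_k^{\rm L}=I-P_k^{\rm L}(P_k^{\rm L})^\top$. The *two-sided* projection is $\mathcal Q_k(U)=Q_k^{\rm L}UQ_k$, and the *input-side* projection is $\mathcal Q_k(U)=UQ_k$. The update is

$$
W_{k+1}=W_k-\eta_{\rm fast}\widetilde M_k-\eta_{\rm slow}\,\mathcal Q_k(M_k^{\rm slow}).
\tag{2}
$$

With the input-side projection and an exact eigenprojection in place of $Q_k$, each row of (2) follows the recursion analyzed in [1], up to reparameterization.

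## 5 Theoretical Analysis

### 5.1 Problem Formulation

Fix $K\ge6$ and $\alpha_{\rm fast}\in(0,1]$. Constants depend only on these two numbers unless stated otherwise.

**Assumption 5.1 (Proportional rank).** The rank satisfies $r\ge8$, $6r\le\min\{m,n\}$ and $\max\{m,n\}\le Kr$. We write $p=\lfloor r/8\rfloor$.

For comparison, the experiments in [1] use $r=0.1n$.

Let $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{n\times n}$ be positive definite, with nonincreasing eigenvalues $a_j$ and $b_j$. We model curvature-aligned noise by $A^{1/2}ZB^{1/2}$ with $Z$ standard Gaussian. The K-FAC preconditioner damped at the $j$-th eigenvalues is

$$
\mathcal K_j(U)=(I+A/a_j)^{-1}\,U\,(I+B/b_j)^{-1}.
$$

For regression we use actual minibatch gradients, so no model of the gradient noise is imposed.

**Assumption 5.2 (Gaussian regression).** Samples satisfy $y=W^\star x+e$, where $x\sim\mathcal N(0,H)$ and $e\sim\mathcal N(0,\Sigma)$ are independent and $H,\Sigma\succ0$. The eigenvalues of $H$ are $\lambda_1\ge\lambda_2\ge\cdots$. The gradient $G_k$ is the average of $(W_kx-y)x^\top$ over $N_k$ fresh samples.

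The excess risk per output is $\mathcal E(W)=\frac1{2m}|(W-W^\star)H^{1/2}|^2$.

**Assumption 5.3 (Power-law model).** Assumption 5.2 holds with infinitely many features, diagonal $H$ and $\Sigma=\sigma^2I$. For some $\nu>1$ and $s>0$,

$$
\lambda_j\asymp j^{-\nu},\qquad \lambda_j(W^\star_{ij})^2\le j^{-1-s\nu}\quad\text{for all }i,j .
$$

A student of width $n$ uses the first $n$ features and starts at $W_0=0$.

Under Assumption 5.3, constants may also depend on $s,\nu,\sigma$ and the constants in $\asymp$.

### 5.2 Theoretical Results

**Theorem 5.4 (Implicit K-FAC Preconditioning).** *Suppose Assumption 5.1 holds. Let*

$$
M=A^{1/2}(S+Z)B^{1/2},\qquad \|S\|\le K\sqrt r,
$$

*with $S$ deterministic and $Z$ standard Gaussian. Let $\mathcal Q$ be the two-sided projection obtained by applying (1) to $M$ from any fixed warm start.*

1. *With probability at least $1-Ce^{-cr}$, we have $\mathcal Q\preceq C\,\mathcal K_{p+1}$.*
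2. *For each fixed $U$, with probability at least $1-Ce^{-cr}$, we have $\langle U,\mathcal QU\rangle\ge c\,\langle U,\mathcal K_{6r}U\rangle$.*

For power-law factors, $\mathcal K_{p+1}$ and $\mathcal K_{6r}$ agree up to constants. Part 2 cannot hold for all $U$ at once, because $\mathcal Q$ has a kernel. For optimization it is enough to apply it to the current true gradient, which is fixed before the fresh noise is drawn.

A more accurate singular value decomposition would not remove the inverse-curvature leakage.

**Proposition 5.5 (Leakage of Equivariant Estimators).** *Let $n\ge4r$, let $B$ be diagonal and let $M=A^{1/2}ZB^{1/2}$. Let $Q(M)$ be a measurable orthogonal projection of rank $n-r$ such that, for every orthogonal $O$, $Q(MO)=O^\top Q(M)O$ almost surely. Then*

$$
\mathbb E\,Q_{jj}\ge\min\Big\{\frac14,\ \frac{r}{16m}\cdot\frac{b_{4r}}{b_j}\Big\}\qquad\text{for all }j\le r .
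$$

Our first convergence result concerns the slow branch alone. It matches the standard guarantee for SGD preconditioned with the true damped K-FAC matrix.

**Theorem 5.6 (Nonconvex Losses).** *Suppose Assumption 5.1 holds, $a_{p+1}\le Ka_{6r}$ and $b_{p+1}\le Kb_{6r}$. Put $\mathcal K=\mathcal K_{6r}$. Let $\Delta=f(W_0)-\inf f<\infty$, and assume that for all $W,W'$,*

$$
|\nabla f(W)-\nabla f(W')|_{\mathcal K}\le L_f|W-W'|_{\mathcal K^{-1}},\qquad
\|A^{-1/2}\nabla f(W)B^{-1/2}\|\le K\sigma\sqrt r .
$$

*Let $G_k=\nabla f(W_k)+\sigma A^{1/2}Z_kB^{1/2}$ with independent standard Gaussian $Z_k$, and put $\varsigma^2=\mathbb E|G_k-\nabla f(W_k)|_{\mathcal K}^2$. Run (2) with the two-sided projection, $\alpha_{\rm slow}=\alpha\in(0,1]$, $\eta_{\rm fast}=0$ and $\eta_{\rm slow}=c_0\alpha/L_f$, for a suitable constant $c_0$. Then there is an event $\mathcal G$ of probability at least $1-CTe^{-cr}$ such that*

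$$
\mathbb E\Big[\mathbb 1_{\mathcal G}\,\frac1T\sum_{k<T}|\nabla f(W_k)|^2_{\mathcal K}\Big]
\le C\Big(\frac{L_f\Delta}{\alpha T}+\alpha\varsigma^2\Big).
$$

In regression, we do not assume that noise dominates along the trajectory. The required bounds are part of the proof. The Hessian acts only on the input side, so we project on that side.

**Theorem 5.7 (Convergence Independent of the Sharp Eigenvalues).** *There are constants $\alpha_{\rm slow},\rho\in(0,1)$ and $c_1,c_2>0$ with the following property. Suppose Assumptions 5.1 and 5.2 hold. Put $V_k=\Sigma^{-1/2}(W_k-W^\star)H^{1/2}$, and assume*

$$
|V_0|^2\le Kn,\qquad \lambda_{p+1}\le\bar\lambda\le K\lambda_n .
$$

*Run (2) with the input-side projection and*

$$
0\le\eta_{\rm fast}\le c_1/\lambda_1,\qquad
\eta_{\rm slow}=c_2/\bar\lambda,\qquad
N_k=\big\lceil\max\{16(m+n),\rho^{-k}\}\big\rceil .
$$

*Then for every $T$, with probability at least $1-CTe^{-cr}$,*

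$$
\|V_k\|^2\le Cn\rho^k\qquad\text{for all }k\le T .
$$

*In particular, for every $N\ge Cn\log n$ there is $T\le C\log N$ such that $T$ steps use at most $N$ samples and, with the same probability,*

$$
\mathcal E(W_T)\le C\,\frac{\operatorname{tr}\Sigma}{m}\cdot\frac nN .
$$

The eigenvalues $\lambda_1,\dots,\lambda_p$ may be arbitrarily large. The condition on $V_0$ is the multi-output form of the assumption $\mathcal E(w_0)\lesssim\sigma^2$ made in [1]. The two timescales play opposite roles in the proof. The fast buffer stays noisy, which keeps the projection random. The slow buffer averages the noise before the projection is applied, so the two need not be independent.

**Corollary 5.8 (Optimal Scaling Law).** *Suppose Assumption 5.3 holds and $N$ is sufficiently large. Take $n=\lceil N^{1/(1+s\nu)}\rceil$ and $r=\lfloor n/10\rfloor$, and suppose $n\le m\le Kn$. The method of Theorem 5.7 uses at most $N$ samples and $T\le C\log N$ steps, and it achieves*

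$$
\mathbb E\,\mathcal E(W_T)\le C\,N^{-\frac{s\nu}{1+s\nu}} .
$$

*Its hyperparameters depend only on $N$, $m$ and the constants of the model. No estimator based on $N$ samples has a smaller worst-case order of risk.*

Now let $Q$ be the exact projection off the top $r$ eigenvectors of $H$. Consider all methods of the form

$$
W_{k+1}=W_k-\sum_{i\le k}G_i\,(c_{k,i}I+c'_{k,i}Q),
\tag{3}
$$

with deterministic real coefficients. This class allows any number of momentum timescales, separate schedules on the two subspaces, and iterate averaging.

**Theorem 5.9 (Lower Bound for the Exact Projection).** *For $t\in[1,2^\nu]$, consider the instance of Assumption 5.3 with $\lambda_j=tj^{-\nu}$ and $\lambda_j(W^\star_{ij})^2=j^{-1-s\nu}$. Fix $T\ge1$ and a method (3) whose width, rank, coefficients and batch sizes do not depend on $t$. Then for some $t$,*

$$
\mathbb E\,\mathcal E(W_T)\ge c\,T^{-4s}.
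$$

*If $n\le Kr$, the bound improves to $c\,T^{-2s}$.*

**Remark 5.10 (Size of the separation).** Corollary 5.8 covers all these instances with one choice of hyperparameters. The numbers of steps needed to reach the minimax risk compare as follows.

| Projection | Steps |
|---|---|
| Estimated by (1), proportional rank | $O(\log N)$ |
| Exact, proportional rank | $\Omega(N^{\nu/(2+2s\nu)})$ |
| Exact, any rank | $\Omega(N^{\nu/(4+4s\nu)})$ |

Every step uses a fresh sample, so $T\le N$. If $s<\frac14-\frac1\nu$, no method (3) attains the minimax rate. For proportional rank, this already holds when $s<\frac12-\frac1\nu$.

## 6 Conclusion and Discussion

In the Gaussian models studied here, the error of the flat-direction estimator acts as a damped inverse of the curvature. Replacing the estimator by the exact projection can increase the number of steps exponentially. This also addresses the preconditioning question of [1]: the projection already preconditions the slow momentum across the sharp part of the spectrum.

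The results have several limits. They need a rank proportional to both matrix dimensions, and the constants are not optimized. The regression theorem covers only the input-side projection. It takes $\eta_{\rm slow}/\eta_{\rm fast}\gtrsim\lambda_1/\bar\lambda$, so that the slow branch does most of the work. We do not claim that this mechanism explains the gains measured in [1], where updates are normalized and the slow branch has a modest weight. Testing larger weights and extending the analysis to the sphere-constrained method are natural next steps.

## References

[1] S. Zhu, Y. Fang, M. Wang, K. Yuan. Curvature-conditioned multiscale momentum with sphere constraints for LLM pretraining. arXiv:2608.28442, 2026.

[2] S. Zhu, R. Hu, M. Wang, M. Sun, X. Wang, K. Yuan, Z. Wen. Accelerating LLM pre-training through flat-direction dynamics enhancement. arXiv:2602.22681, 2026.

[3] M. Song, K. Ahn, C. Yun. Does SGD really happen in tiny subspaces? ICLR, 2025.

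[4] M. Wang et al. Improving generalization and convergence by enhancing implicit regularization. NeurIPS, 2024.

[5] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. ICLR, 2019.

[6] M. Pagliardini, P. Ablin, D. Grangier. The AdEMAMix optimizer: better, faster, older. ICLR, 2025.

[7] D. Yarotsky, M. Velikanov. SGD with memory: fundamental properties and stochastic acceleration. arXiv:2410.04228, 2024.

[8] D. Ferbach, K. Everett, G. Gidel, E. Paquette, C. Paquette. Dimension-adapted momentum outscales SGD. arXiv:2505.16098, 2025.

[9] D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

[10] M. Velikanov, D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. JMLR, 2024.

[11] H. Wan, C. Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.

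[12] J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.

[13] M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

[14] M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. SIAM J. Math. Data Sci., 2024.

[15] G. Goldshlager, J. Hu, L. Lin. A sketch-and-project analysis of subsampled natural gradient algorithms. arXiv:2508.21022, 2025.

[16] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Review, 2011.

[17] M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. Ann. Inst. H. Poincaré Probab. Statist., 2022.

[18] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family. Preprint, 2021.

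[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

## Appendix A. Proof

The method is equivariant under rotations on either side, so we take $A$, $B$ and $H$ diagonal with nonincreasing entries unless stated otherwise. The estimator (1) is unchanged when its input is multiplied by a positive scalar. All subspaces are chosen measurably. Standard facts are collected in Lemma A.5.

### A.1 Estimates for One Power Iteration

**Lemma A.1 (Shifted Gaussian matrices).** *Let $X$ be a random $q\times\ell$ matrix with $2\ell\le q$. Suppose that for every fixed unit $x$, the vector $Xx$ is Gaussian with arbitrary mean and covariance at least $I$. For all $K_0,t\ge1$ there is $\theta=\theta(K_0,t)>0$ such that*

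$$
\mathbb P\big(\mathsf s_{\min}(X)\le\theta\sqrt q,\ \|X\|\le K_0\sqrt q\big)\le e^{-tq}.
$$

*Proof.* We use the usual net argument. Put $\theta=\epsilon K_0$ with $\epsilon<1$, and take an $\epsilon$-net of the unit sphere of size at most $(3/\epsilon)^{q/2}$. On the stated event, some net point has $|Xx|\le2\epsilon K_0\sqrt q$. The density of $Xx$ is at most $(2\pi)^{-q/2}$, and a ball of radius $u\sqrt q$ has volume at most $(2\pi eu^2)^{q/2}$. The probability is therefore at most $(12eK_0^2\epsilon)^{q/2}$. Take $\epsilon$ small. ∎

By rescaling, the lemma also applies when the covariance is at least $cI$.

**Lemma A.2 (Deterministic bounds).** *Let $\mathcal T\subset\mathbb R^n$ be a subspace, and let $Q$ be the orthogonal projection onto $(B^{1/2}\mathcal T)^\perp$.*

1. *Suppose a nonzero matrix $\Theta$ has columns in $\mathcal T$ and $\mathsf s_{\min}(\Theta^\top E_p)\ge\theta\|\Theta\|$. Then $\|QB^{1/2}\|^2\le(1+\theta^{-2})b_{p+1}$.*
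2. *For $\ell\le n$, let $D=\operatorname{diag}(\min\{1,b_\ell/b_j\}^{1/2})$, and let $\Pi$ be the orthogonal projection onto $(DB^{1/2}\mathcal T)^\perp$. Then $Q\succeq D\Pi D$. Suppose further that a subspace $\Psi\subset E_\ell$ satisfies $|\Psi^\top w|\ge\theta|w|$ for all $w\in\mathcal T$. Then $|\Pi x|\ge\theta|x|$ for all $x\perp\Psi$.*

*Proof.* (1) The matrix $E_p^\top\Theta$ has a right inverse of norm at most $1/(\theta\|\Theta\|)$. Given $x$, there is therefore $w\in\mathcal T$ with $E_p^\top w=E_p^\top x$ and $|w|\le|E_p^\top x|/\theta$. The first $p$ coordinates of $x-w$ vanish, and $|x-w|^2\le(1+\theta^{-2})|x|^2$. The claim follows from $QB^{1/2}x=QB^{1/2}(x-w)$.

(2) Since $D$ is a contraction,

$$
|Qx|=\operatorname{dist}(x,B^{1/2}\mathcal T)\ge\operatorname{dist}(Dx,DB^{1/2}\mathcal T)=|\Pi Dx| .
$$

The matrix $b_\ell^{-1/2}DB^{1/2}$ is a diagonal contraction that equals the identity on $E_\ell$. Hence every $w'\in DB^{1/2}\mathcal T$ also satisfies $|\Psi^\top w'|\ge\theta|w'|$. For $x\perp\Psi$ this gives $|\langle x,w'\rangle|\le\sqrt{1-\theta^2}\,|x||w'|$, so $|\Pi x|\ge\theta|x|$. ∎

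**Lemma A.3 (Removal of the sharp curvature).** *Suppose Assumption 5.1 holds. Let $Y=S+\Pi_0Z$, where $S$ is any fixed matrix, $Z$ is standard Gaussian, and $\Pi_0$ is an orthogonal projection of rank at least $m-p$. Let $A\succ0$ be arbitrary, and let $\Omega\subset\mathbb R^n$ have dimension $r$. Then $\mathcal T=Y^\top AY\Omega$ has dimension $r$ almost surely. For $Q$ as in Lemma A.2 and $C=C(K_0)$,*

$$
\mathbb P\big(\|Y\|\le K_0\sqrt r,\ \|QB^{1/2}\|^2>Cb_{p+1}\big)\le e^{-p}.
$$

*Proof.* Since $m-p\ge r$, the matrix $Y$ is almost surely injective on $\Omega$. So is $Y^\top AY$, because $A\succ0$.

Let $\Omega'=\Omega\cap E_p^\perp$. The intersection of $AY\Omega'$ with the range of $\Pi_0$ has dimension at least $r-2p\ge2p$. Choose a $2p$-dimensional subspace $L$ of it, as a function of $Z\Omega'$. The matrix $ZE_p$ is independent of $Z\Omega'$. Given $Z\Omega'$, the matrix $L^\top YE_p=L^\top SE_p+L^\top ZE_p$ is thus a shifted standard Gaussian of size $2p\times p$. Apply Lemma A.1, and then Lemma A.2(1) with $\Theta=Y^\top L$. ∎

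**Proof of Theorem 5.4.** Put $Y=S+Z$, and let $\Omega$ be the image of the warm start under $B^{1/2}$. Define

$$
L=AY\Omega,\qquad \mathcal T_{\rm R}=Y^\top L,\qquad \mathcal T_{\rm L}=YB\mathcal T_{\rm R},
$$

all regarded as subspaces. The right and left factors $Q,Q^{\rm L}$ of $\mathcal Q$ project off $B^{1/2}\mathcal T_{\rm R}$ and $A^{1/2}\mathcal T_{\rm L}$, respectively.

We have $\|Y\|\le K_0\sqrt r$, for a constant $K_0$, outside an event of probability $2e^{-r}$. Each use of Lemma A.1 below discards a further event of probability at most $e^{-cr}$. We never condition on the norm bound, since it is part of the event in that lemma.

*Step 1: upper bound on the left.* Choose a $3p$-dimensional subspace $\Omega_1\subset\Omega\cap E_{4p}^\perp$. Then choose a $2p$-dimensional subspace $L_1\subset AY\Omega_1\cap E_p^\perp$, as a function of $Z\Omega_1$. Given $Z\Omega_1$, the matrix $E_{4p}^\top Y^\top L_1$ is a shifted standard Gaussian of size $4p\times2p$. By Lemma A.1, every $w$ in the range of $Y^\top L_1$ satisfies $|E_{4p}^\top w|\ge c|w|$.

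For such $w$, the first $4p$ coordinates of $Bw$ have norm at least $cb_{4p}|w|$, and the others have norm at most $b_{4p}|w|$. An orthonormal basis $\Omega_2$ of the range of $BY^\top L_1$ therefore satisfies

$$
\mathsf s_{\min}(E_{4p}^\top\Omega_2)\ge c .
\tag{4}
$$

This basis is determined by $Z\Omega_1$ and $L_1^\top Z$. The former does not involve the first $4p$ columns of $Z$, and the latter does not involve its first $p$ rows. So $\Omega_2$ does not depend on the corner $E_p^\top ZE_{4p}$.

Condition on all entries outside this corner. On the event (4), the vector $\Omega_2^\top Y^\top E_px$ has covariance $\Omega_2^\top E_{4p}E_{4p}^\top\Omega_2\succeq cI$ for every unit $x$. Lemma A.1 gives $\mathsf s_{\min}(\Omega_2^\top Y^\top E_p)\ge c\sqrt r$. The columns of $Y\Omega_2$ lie in $\mathcal T_{\rm L}$, so Lemma A.2(1) yields $\|Q^{\rm L}A^{1/2}\|^2\le Ca_{p+1}$.

*Step 2: proof of part 1.* Lemma A.3 gives $\|QB^{1/2}\|^2\le Cb_{p+1}$. Hence $\|Q(I+B/b_{p+1})^{1/2}\|^2\le1+C$, which means $Q\preceq(1+C)(I+B/b_{p+1})^{-1}$. Step 1 gives the same bound for $Q^{\rm L}$ in terms of $A$. Taking tensor products proves part 1.

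*Step 3: lower bound on the right.* Define $D_{\rm R},\Pi_{\rm R}$ and $D_{\rm L},\Pi_{\rm L}$ by Lemma A.2(2) with $\ell=6r$. The matrix $X=D_{\rm L}UD_{\rm R}$ is deterministic. Write $X=X_1+X_2$, where $X_1$ is a best approximation of rank at most $2r$.

Choose a $2r$-dimensional subspace $\Psi\subset E_{6r}$ orthogonal to $\Omega$ and to the row space of $X_1$. Given $Z\Omega$, the matrix $\Psi^\top Y^\top L$ is a shifted standard Gaussian of size $2r\times r$. By Lemma A.1, $|\Psi^\top w|\ge\theta|w|$ on $\mathcal T_{\rm R}$, for a constant $\theta>0$. Thus $|\Pi_{\rm R}x|\ge\theta|x|$ on the row space of $X_1$.

*Step 4: lower bound on the left.* In $\mathbb R^m$, choose a $4r$-dimensional subspace $\Psi_1\subset E_{6r}$ orthogonal to the column space of $X_1$. Lemma A.1 gives $\mathsf s_{\min}(\Psi_1^\top Y\Omega)\ge c\sqrt r$.

Condition first on $Z\Omega$, which fixes $L$, and then on $L^\top Z$. The block of $Z$ on $L^\perp\times\Omega^\perp$ remains standard Gaussian. As functions of the conditioned variables, choose

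- an $r$-dimensional subspace $\Omega_3\perp\Omega$ with $B\mathcal T_{\rm R}\subset\Omega\oplus\Omega_3$;
- a $2r$-dimensional subspace $\Psi_2\subset\Psi_1$ orthogonal to both $L$ and $Y\Omega$.

Lemma A.1 gives $\mathsf s_{\min}(\Psi_2^\top Y\Omega_3)\ge c\sqrt r$. Let $\omega=\omega'+\omega''$ with $\omega'\in\Omega$ and $\omega''\in\Omega_3$. Then

$$
|\Psi_1^\top Y\omega|\ge|\Psi_2^\top Y\omega''|\ge c\sqrt r\,|\omega''|,
\qquad
|\Psi_1^\top Y\omega|\ge c\sqrt r\,|\omega'|-K_0\sqrt r\,|\omega''| .
$$

Together these imply $|\Psi_1^\top Y\omega|\ge c\sqrt r\,|\omega|\ge\theta|Y\omega|$, after decreasing $c$ and $\theta$. By Lemma A.2(2), $|\Pi_{\rm L}x|\ge\theta|x|$ on the column space of $X_1$.

*Step 5: proof of part 2.* Let $h=|\Pi_{\rm L}X\Pi_{\rm R}|$. Lemma A.2(2) gives $\langle U,\mathcal QU\rangle\ge h^2$. The matrix $X-\Pi_{\rm L}X\Pi_{\rm R}$ has rank at most $2r$, so $h\ge|X_2|$ by the choice of $X_1$. Steps 3 and 4 give $h\ge\theta^2|X_1|-|X_2|$. Consequently $|X|\le3h/\theta^2$. Finally, $|X|^2\ge\langle U,\mathcal K_{6r}U\rangle$, because $\min\{1,1/x\}\ge1/(1+x)$. ∎

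**Proof of Proposition 5.5.** Changing the sign of a column preserves the law of $M$, so $\mathbb EQ=\operatorname{diag}(q_1,\dots,q_n)$. Fix $j\le r<i$, and let $O_t$ be the rotation by angle $t$ in the $(i,j)$ plane. By equivariance, the derivative of $\mathbb E\,Q(MO_t)_{ij}$ at $t=0$ is $\pm(q_i-q_j)$. The Gaussian family $MO_t$ has Fisher information

$$
m\,\frac{(b_i-b_j)^2}{b_ib_j}\le m\,\frac{b_j}{b_i}.
$$

The Cramér–Rao inequality gives $\mathbb EQ_{ij}^2\ge(q_i-q_j)^2b_i/(mb_j)$.

Since $\sum_i(1-q_i)=r$, at least $r$ indices $i\in(r,4r]$ have $q_i\ge1/2$. Since $Q$ is a projection, $q_j=\sum_i\mathbb EQ_{ij}^2$. If $q_j\le1/4$, summing over these indices gives $q_j\ge rb_{4r}/(16mb_j)$. ∎

### A.2 Descent with a Varying Preconditioner

The next lemma adapts a standard potential for momentum methods [18]. It is deterministic, so the preconditioner may depend on the noise in any way.

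**Lemma A.4 (Descent).** *Let $\varphi\ge0$ have a $1$-Lipschitz gradient, let $\alpha,\mu\in(0,1]$, and let $0<\eta\le\alpha/4$. Suppose*

$$
x_{k+1}=x_k-\eta\mathcal A_k(\bar g_k+\zeta_k)-\eta\delta_k,\qquad
\bar g_k=(1-\alpha)\bar g_{k-1}+\alpha g_k,
$$

*where $g_k=\nabla\varphi(x_k)$ and $\bar g_{-1}=0$. Put $d_k=\bar g_k-g_k$ and $\Phi_k=\varphi(x_k)+\frac{2\eta}\alpha|d_k|^2$. Then $\Phi_0\le2\varphi(x_0)$. If $0\preceq\mathcal A_k\preceq I$ and $\langle g_k,\mathcal A_kg_k\rangle\ge\mu|g_k|^2$, then*

$$
\Phi_{k+1}\le\Phi_k-\frac{\eta\mu}4|g_k|^2-\eta|d_k|^2+\eta|\zeta_k|^2+\frac{2\eta}\mu|\delta_k|^2 .
\tag{5}
$$

*For $\varphi(x)=\frac12|x|^2$, the first three terms on the right sum to at most $(1-\eta\mu/2)\Phi_k$.*

*Proof.* The initial bound follows from $|d_0|^2\le|g_0|^2\le2\varphi(x_0)$. Drop the index $k$, and put $u=\bar g+\zeta$ and $w=x_{k+1}-x_k$. Polarization and Young's inequality give

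$$
\langle g,\mathcal Au\rangle\ge\frac\mu2|g|^2+\frac12\langle u,\mathcal Au\rangle-|d|^2-|\zeta|^2,
\qquad
|\langle g,\delta\rangle|\le\frac\mu4|g|^2+\frac1\mu|\delta|^2 .
$$

Since $d_{k+1}=(1-\alpha)(d+g-g_{k+1})$, convexity gives $|d_{k+1}|^2\le(1-\alpha)|d|^2+|w|^2/\alpha$. Combining these bounds with smoothness,

$$
\Phi_{k+1}-\Phi_k\le-\frac{\eta\mu}4|g|^2-\eta|d|^2+\eta|\zeta|^2+\frac\eta\mu|\delta|^2
-\frac\eta2\langle u,\mathcal Au\rangle+\Big(\frac12+\frac{2\eta}{\alpha^2}\Big)|w|^2 .
$$

We have $|w|^2\le2\eta^2(\langle u,\mathcal Au\rangle+|\delta|^2)$. As $\eta\le\alpha/4$, the last term is at most $\frac\eta2(\langle u,\mathcal Au\rangle+|\delta|^2)$. This proves (5). The final claim uses $|g|^2=2\varphi$ and $\eta\mu\le\alpha$. ∎

Unrolling the fast buffer gives

$$
\widetilde M_k=\sum_{j=0}^k\beta_jG_{k-j},\qquad \beta_0\ge1,\qquad 0\le\beta_j\le2(1-\alpha_{\rm fast})^j .
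\tag{6}
$$

**Proof of Theorem 5.6.** By (6), $\widetilde M_k=\sigma\beta_0A^{1/2}(S_k+Z_k)B^{1/2}$, where $S_k$ is determined by the past. If $\|Z_i\|\le C\sqrt r$ for all $i<k$, then $\|S_k\|\le C\sqrt r$. Also $\mathcal K_{p+1}\preceq K^2\mathcal K$.

Apply Theorem 5.4 conditionally on the past, with $U=\nabla f(W_k)$. We obtain constants $C_*$ and $\mu\le1$, and an event $\mathcal G$ of the stated probability, on which

$$
\mathcal Q_k\preceq C_*\mathcal K,\qquad
\langle\nabla f(W_k),\mathcal Q_k\nabla f(W_k)\rangle\ge\mu C_*|\nabla f(W_k)|_{\mathcal K}^2
\qquad\text{for all }k<T .
$$

Take $c_0=1/(4C_*)$ and set

$$
x_k=\mathcal K^{-1/2}W_k,\qquad
\varphi(x)=\frac{f(\mathcal K^{1/2}x)-\inf f}{L_f},\qquad
\mathcal A_k=\frac{\mathcal K^{-1/2}\mathcal Q_k\mathcal K^{-1/2}}{C_*}.
$$

On $\mathcal G$, Lemma A.4 applies with $\eta=\alpha/4$ and $\delta_k=0$. Here $\zeta_k$ is the exponential moving average of the independent centered terms $\mathcal K^{1/2}(G_i-\nabla f(W_i))/L_f$, so $\mathbb E|\zeta_k|^2\le\alpha\varsigma^2/L_f^2$. Summing (5) gives, on $\mathcal G$,

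$$
\frac{\eta\mu}{4L_f^2}\sum_{k<T}|\nabla f(W_k)|_{\mathcal K}^2\le\frac{2\Delta}{L_f}+\eta\sum_{k<T}|\zeta_k|^2 .
$$

Taking expectations proves the theorem. ∎

### A.3 The Regression Trajectory

**Proof of Theorem 5.7.** Write $\alpha=\alpha_{\rm slow}$. Let $\Xi_k\in\mathbb R^{n\times N_k}$ and $Z_k\in\mathbb R^{m\times N_k}$ hold the whitened features and label noise of batch $k$. They are independent standard Gaussian matrices. Define

$$
R_k=V_k\Xi_k-Z_k,\quad F_k=\frac{R_k\Xi_k^\top}{N_k},\quad
Y_k=\sum_{j=0}^k\beta_jF_{k-j},\quad \bar F_k=\sum_{j=0}^k\alpha(1-\alpha)^jF_{k-j}.
$$

Then $G_k=\Sigma^{1/2}F_kH^{1/2}$, and $F_k$ has conditional mean $V_k$ given the past. The update becomes

$$
V_{k+1}=V_k-\eta\bar F_k\mathcal A_k-\eta_{\rm fast}Y_kH,\qquad
\mathcal A_k=\frac{H^{1/2}Q_kH^{1/2}}{C_*\bar\lambda},\qquad \eta=C_*\bar\lambda\,\eta_{\rm slow}.
\tag{7}
$$

Steps 2–5 produce constants $C_1\ge1$, $C_*$, $\mu\le1$ and $C_2$ that depend only on $K$ and $\alpha_{\rm fast}$. Those steps use nothing about $\alpha$ and $\rho$ except $\alpha\le\alpha_{\rm fast}$ and $1-\alpha/32\le\rho<1$. We may therefore fix $\alpha\le\alpha_{\rm fast}$ and the other parameters so that

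$$
C_2\alpha+\frac{6C_1^2\alpha^2}\mu\le\frac\mu4,\qquad
\eta=\frac\alpha{8C_1},\qquad \rho=1-\frac{\eta\mu}4,\qquad \eta_{\rm fast}\lambda_1\le\alpha\eta .
\tag{8}
$$

This defines $c_1=\alpha\eta$ and $c_2=\eta/C_*$.

*Step 1: the induction hypothesis.* Set

$$
\tau_k^2=\frac n{\max\{16(m+n),\rho^{-k}\}},\qquad
\Gamma_k=V_kV_k^\top+\tau_k^2I,\qquad \Lambda_k=V_kV_k^\top+I,
$$

and let $\gamma_k(z)=|\Gamma_k^{1/2}z|$. Note that $\tau_k^2/2\le n/N_k\le\tau_k^2\le1$ and $\rho\tau_k^2\le\tau_{k+1}^2\le\tau_k^2$.

Let $\mathcal U$ consist of a $\frac12$-net of the unit sphere of $\mathbb R^m$ and the $m$ coordinate vectors, so that $\#\mathcal U\le6^m$. For $u\in\mathcal U$, equation (7) shows that $x_k=V_k^\top u$ follows the recursion of Lemma A.4 with $\varphi(x)=\frac12|x|^2$ and

$$
\zeta_k(u)=\sum_{i\le k}\alpha(1-\alpha)^{k-i}(F_i-V_i)^\top u,\qquad
\delta_k(u)=\frac{\eta_{\rm fast}}\eta HY_k^\top u .
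$$

Let $\Phi_k(u)$ be its potential, and put $h_k(u)^2=\rho^k|V_0^\top u|^2+\tau_k^2$. Then $h_{k+1}(u)^2\ge\rho\,h_k(u)^2$. We prove by induction that

$$
\Phi_k(u)\le h_k(u)^2\quad\text{for all }u\in\mathcal U,
\tag{9}
$$

$$
\gamma_{i}(z)\le(1+\alpha/2)\,\gamma_{i+1}(z)\quad\text{for all }z\in\mathbb R^m\text{ and }i<k .
\tag{10}
$$

Both statements are determined by the batches before $k$, and both hold at $k=0$. Assume that they hold up to time $k$, and that the events of Steps 2–5 occurred at all earlier times.

By (9), $|V_k^\top u|^2\le2h_k(u)^2$. Summing over the coordinate vectors gives $|V_k|^2\le Cr$. Combining this with the bound over the net,

$$
\mathsf s_{p+1}(V_k)\le C,\qquad \|V_k\|^2\le8(Kn\rho^k+\tau_k^2)\le Cn\rho^k .
\tag{11}
$$

Either $\tau_k^2=n/(16(m+n))\ge c$, or $\tau_k^2=n\rho^k$ and hence $\|V_k\|\le C\tau_k$. In both cases,

$$
\Gamma_k\preceq C\tau_k^2\Lambda_k,\qquad \mathsf s_{p+1}(\Gamma_k)\le C\tau_k^2 .
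\tag{12}
$$

In Steps 2–4, all probabilities are conditional on the past.

*Step 2: norms of the buffers.* The columns of $R_k$ are independent with law $\mathcal N(0,\Lambda_k)$. Given $\Xi_k$, the matrix $Z_k\Xi_k^\top$ has the law of $Z'(\Xi_k\Xi_k^\top)^{1/2}$, with $Z'\in\mathbb R^{m\times n}$ standard Gaussian. By Lemma A.5(1), with probability at least $1-Ce^{-cr}$,

$$
\frac{N_k}4I\preceq\Xi_k\Xi_k^\top\preceq4N_kI,\qquad
R_kR_k^\top\succeq\frac{N_k}4\Lambda_k,\qquad
\|Z_k\Xi_k^\top\|\le CN_k\tau_k .
\tag{13}
$$

On this event and its earlier counterparts, $|F_i^\top z|\le C\gamma_i(z)$ for all $z$ and $i\le k$. Now use (6) and (10), together with $(1-a)(1+\alpha/2)\le1-a/2$ for $a\in\{\alpha,\alpha_{\rm fast}\}$. Summing the geometric series gives

$$
|Y_k^\top z|+|\bar F_k^\top z|\le C_1\gamma_k(z)\qquad\text{for all }z .
\tag{14}
$$

*Step 3: the upper bound on $\mathcal A_k$.* Let $\Omega$ be the range of $H^{1/2}P_{k-1}$. Then $Q_k$ projects off $H^{1/2}\mathcal T$, where $\mathcal T=Y_k^\top\Sigma Y_k\Omega$. Given $\Xi_k$ of full row rank, $Y_k$ has a density, so $\mathcal T$ has dimension $r$ almost surely.

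Condition on a value of $\Xi_k$ satisfying the first bound in (13). Put $\widehat Y=\kappa\sqrt r\,\Gamma_k^{-1/2}Y_k$, for a constant $\kappa$ to be chosen. This matrix is Gaussian, with covariance

$$
\frac{\kappa^2r\beta_0^2}{N_k^2}\,\Gamma_k^{-1}\otimes\Xi_k\Xi_k^\top\ \succeq\ c\kappa^2\tau_k^2\,\Gamma_k^{-1}\otimes I .
$$

Let $\Pi_0$ project off the top $p$ eigenvectors of $\Gamma_k$. By (12), the covariance is at least $\Pi_0\otimes I$ if $\kappa$ is large enough. Hence $\widehat Y$ has the law of $S+\Pi_0Z$, with $S$ independent of a standard Gaussian $Z$.

We have $\mathcal T=\widehat Y^\top A\widehat Y\Omega$ with $A=\Gamma_k^{1/2}\Sigma\Gamma_k^{1/2}$, and (14) gives $\|\widehat Y\|\le\kappa C_1\sqrt r$. Apply Lemma A.3 conditionally on $S$. Outside a further event of probability $e^{-p}$, we get $\|Q_kH^{1/2}\|^2\le C_*\lambda_{p+1}$. Therefore $0\preceq\mathcal A_k\preceq I$.

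*Step 4: the lower bound on $\mathcal A_k$.* Here we use the randomness of the features, which is available even while $\|V_k\|$ is large. Fix $u\in\mathcal U$ and put $v=V_k^\top u$. Condition on $R_k$ and $\Omega^\top\Xi_k$. These determine $Y_k\Omega$. The columns of $\Xi_k$ are now independent Gaussian vectors with the common covariance

$$
\mathsf C=\Omega_\perp\big(I+\Omega_\perp^\top V_k^\top V_k\Omega_\perp\big)^{-1}\Omega_\perp^\top,
$$

where $\Omega_\perp$ is the orthogonal complement of $\Omega$. By (11), at least $n-r-p\ge2r+1$ eigenvalues of $\mathsf C$ exceed a positive constant. So there is a $2r$-dimensional subspace $\Psi\perp v$, determined by the past, with $\Psi^\top\mathsf C\Psi\succeq cI$.

Suppose $R_k$ satisfies the second bound in (13). Choose $L\in\mathbb R^{m\times r}$ whose columns span $\Sigma Y_k\Omega$ and for which $R_k^\top L$ has orthonormal columns. For every unit vector $a$, (12) and (13) give

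$$
\gamma_k(La)^2\le C\tau_k^2|\Lambda_k^{1/2}La|^2\le\frac{C\tau_k^2}{N_k}\le\frac{Cr}{N_k^2}.
$$

The matrix $\Theta=N_kY_k^\top L$ has range $\mathcal T$, and $\|\Theta\|\le C\sqrt r$ whenever (14) holds. It equals a fixed matrix plus $\beta_0\Xi_kR_k^\top L$. Thus $\Psi^\top\Theta a$ is Gaussian with covariance $\beta_0^2\Psi^\top\mathsf C\Psi\succeq cI$.

Apply Lemma A.1 to $\Psi^\top\Theta$, with a constant $t$ so large that $6^me^{-2tr}\le e^{-r}$. Outside a further event of probability $6^{-m}e^{-r}$, we have $|\Psi^\top w|\ge\theta|w|$ on $\mathcal T$, for a constant $\theta>0$. Lemma A.2(2) with $\ell=n$, where $D=\lambda_n^{1/2}H^{-1/2}$, now gives

$$
v^\top H^{1/2}Q_kH^{1/2}v\ge\lambda_n|\Pi v|^2\ge\theta^2\lambda_n|v|^2 .
$$

Take a union bound over $\mathcal U$. With $\mu=\min\{1,\theta^2/(KC_*)\}$, we obtain $v^\top\mathcal A_kv\ge\mu|v|^2$ for every $v=V_k^\top u$ with $u\in\mathcal U$.

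*Step 5: noise in the slow buffer.* This step is unconditional. Fix $u\in\mathcal U$ and a unit vector $a\in\mathbb R^n$, and write $h_i=h_i(u)$. Let $X_i=\langle a,(F_i-V_i)^\top u\rangle$ if (9) holds at time $i$, and let $X_i=0$ otherwise.

In the first case, given the past, $X_i$ is an average of $N_i$ independent centered products of two Gaussian variables. The product of their standard deviations is $\varsigma_i=(1+|V_i^\top u|^2)^{1/2}$. By (9), $\varsigma_i^2/N_i\le3h_i^2/n$ and $\varsigma_i/N_i\le2h_i/n$. In both cases, Lemma A.5(3) gives

$$
\mathbb E[e^{tX_i}\mid\text{past}]\le e^{Ct^2h_i^2/n}\qquad\text{for }|t|\le cn/h_i .
$$

Since $h_i\le\rho^{-(k-i)/2}h_k$, we have $\alpha(1-\alpha)^{k-i}h_i\le\alpha(1-\alpha/2)^{k-i}h_k$. The squares of these numbers sum to at most $2\alpha h_k^2$. Iterating the conditional bound yields

$$
\mathbb E\exp\Big(\frac{cn}{\sqrt\alpha\,h_k}\sum_{i\le k}\alpha(1-\alpha)^{k-i}X_i\Big)\le e^{Cn}.
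$$

Apply Markov's inequality, and take a union bound over $u\in\mathcal U$ and over $a$ in a $\frac12$-net. For a large enough constant $C_2$, outside an event of probability $e^{-r}$, the validity of (9) up to time $k$ implies

$$
|\zeta_k(u)|^2\le C_2\alpha\,h_k(u)^2\qquad\text{for all }u\in\mathcal U .
$$

*Step 6: closing the induction.* By (8), (9) and (14), $|\delta_k(u)|^2\le\alpha^2C_1^2\gamma_k(u)^2\le3\alpha^2C_1^2h_k(u)^2$. Steps 3 and 4 verify the hypotheses of Lemma A.4. With Step 5 and (8), it gives

$$
\Phi_{k+1}(u)\le\Big(1-\frac{\eta\mu}2+\eta C_2\alpha+\frac{6\eta C_1^2\alpha^2}\mu\Big)h_k(u)^2\le\rho\,h_k(u)^2\le h_{k+1}(u)^2 .
$$

This is (9) at time $k+1$. Next, (7), (8) and (14) give

$$
|(V_{k+1}-V_k)^\top z|\le C_1\eta\,\gamma_k(z)=\frac\alpha8\gamma_k(z),
\qquad 0\le\tau_k-\tau_{k+1}\le\frac\alpha8\tau_k .
$$

Hence $\gamma_{k+1}(z)\ge(1-\alpha/4)\gamma_k(z)$, which implies (10) at time $k+1$.

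The probability that the first failure occurs at a given time is at most $Ce^{-cr}$. So (11) holds for all $k\le T$ with probability at least $1-CTe^{-cr}$.

Finally, $\sum_{k<T}N_k\le C_3(n\log n+\rho^{-T})$ for a constant $C_3$. Given $N\ge2C_3n\log n$, take the largest $T$ with $C_3\rho^{-T}\le N/2$. Then $T\le C\log N$ and $\rho^T\le C/N$. The risk bound follows from $2m\,\mathcal E(W_T)=|\Sigma^{1/2}V_T|^2\le\operatorname{tr}(\Sigma)\|V_T\|^2$. ∎

**Proof of Corollary 5.8.** The unused features act as independent Gaussian label noise. The student therefore faces Assumption 5.2 with a noise covariance $\Sigma'$ satisfying $\Sigma'\succeq\sigma^2I$ and $\operatorname{tr}\Sigma'\le Cm$. It follows that $|V_0|^2\le Cn$. Take $\bar\lambda=C(p+1)^{-\nu}$. After enlarging $K$, all hypotheses of Theorem 5.7 hold, including $N\ge Cn\log n$. Adding the risk of the unused features, we get

$$
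\mathcal E(W_T)\le C(n/N+n^{-s\nu})\le CN^{-s\nu/(1+s\nu)}
$$

outside an event of probability $Ce^{-cn}\log N$.

To control the exceptional event, put

$$
\mathsf D_k=1+\max_{i\le k}|V_i|+\max_{i<k}|F_i|,\qquad
\mathsf X_k=\frac{|\Xi_k\Xi_k^\top|+|Z_k\Xi_k^\top|}{N_k}.
$$

Since $(\eta_{\rm fast}+\eta_{\rm slow})\lambda_1\le Cn^\nu$, equation (7) always gives $\mathsf D_{k+1}\le Cn^\nu(1+\mathsf X_k)\mathsf D_k$. The $\mathsf X_k$ are independent, and their $L^4$ norms are at most $Cn$ by Minkowski's inequality. Hence $\mathbb E\,\mathcal E(W_T)^2\le e^{C\log^2N}$. As $n$ is a positive power of $N$, the Cauchy–Schwarz inequality shows that the exceptional event contributes $o(1/N)$ to the expected risk.

For optimality, take $\sqrt{\lambda_j}\,W^\star_{ij}=\pm j^{-(1+s\nu)/2}$ with unknown signs. Two sign patterns that differ only at $(i,j)$ give sample laws with Kullback–Leibler divergence $2Nj^{-1-s\nu}/\sigma^2$. This is at most $1/2$ when $j\ge Cn$. Assouad's lemma [19, Theorem 2.12] then bounds the worst-case risk below by $c\sum_{j\ge Cn}j^{-1-s\nu}\ge cN^{-s\nu/(1+s\nu)}$. ∎

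### A.4 The Exact Projection

**Proof of Theorem 5.9.** We use the residual-polynomial method, as in [10], on each of the two subspaces.

*Step 1: a polynomial inequality.* Let $\pi$ have degree at most $T$ and $\pi(0)=1$. Put $\mathcal I=\int_0^1\pi(\lambda)^2\lambda^{s-1}d\lambda$. Expand $\pi$ in the orthonormal polynomials of Lemma A.5(4). The Cauchy–Schwarz inequality gives $\pi(\lambda)^2\le CT^{2s}\mathcal I$ on $[0,T^{-2}]$.

At $\lambda=0$, this shows $\mathcal I\ge cT^{-2s}$. It also shows that $[0,\epsilon T^{-2}]$ contributes at most $C\epsilon^s\mathcal I\le\mathcal I/2$ to the integral, for a small constant $\epsilon$. Therefore

$$
\int_{\epsilon T^{-2}}^1\pi(\lambda)^2\lambda^{s-1}d\lambda\ge cT^{-2s}.
\tag{15}
$$

*Step 2: the mean iterate.* The gradients are conditionally unbiased, and $Q$ commutes with $H$. By induction, column $j$ of $\mathbb EW_T-W^\star$ is $-\pi_j(\lambda_j)$ times column $j$ of $W^\star$. Here $\pi_j$ has degree at most $T$, satisfies $\pi_j(0)=1$, and does not depend on $t$. It is one polynomial for all $j\le r$, another for all $r<j\le n$, and the constant $1$ for $j>n$. Jensen's inequality gives

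$$
\mathbb E\,\mathcal E(W_T)\ge\frac12\sum_{j\ge1}j^{-1-s\nu}\pi_j(tj^{-\nu})^2 .
\tag{16}
$$

*Step 3: averaging over the instances.* Give $t\in[1,2^\nu]$ the density proportional to $1/t$. Consider a block $j_0\le j\le j_1$ on which $\pi_j=\pi$. Substitute $\lambda=tj^{-\nu}$ and write $y=\lambda^{-1/\nu}$. The average contribution of the block to (16) is a constant multiple of

$$
\int\pi(\lambda)^2\sum_{j\in[j_0,j_1]\cap[y,2y]}j^{-1-s\nu}\ \frac{d\lambda}\lambda .
$$

For $j_0\le y\le j_1/2$, the inner sum is at least $c\lambda^s$. Put $J=\lceil2(T^2/\epsilon)^{1/\nu}\rceil$. If $j_1\ge Jj_0$, rescaling (15) shows that the block contributes at least $cj_0^{-s\nu}T^{-2s}$. There are three cases.

- If $r\ge J$, the sharp block contributes at least $cT^{-2s}$.
- If $r<J$ and $n\ge J^2$, the flat block contributes at least $cJ^{-s\nu}T^{-2s}\ge cT^{-4s}$.
- If $n<J^2$, the unused features contribute at least $cJ^{-2s\nu}\ge cT^{-4s}$.

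If $n\le Kr$, then either the first case applies or $n<KJ$. In the latter situation the unused features contribute at least $cT^{-2s}$. In every case, some $t$ gives a risk at least as large as the average. ∎

### A.5 Useful Lemmas

**Lemma A.5 (Standard facts).**

1. *([20, Theorem II.13].) Let $Z$ be a standard Gaussian $q\times\ell$ matrix with $q\ge\ell$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt\ell+t$ of $\sqrt q$.*
2. *([21, Sections 4.2 and 4.4].) The unit sphere of $\mathbb R^\ell$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^\ell$. For a $\frac12$-net $\mathcal N$ and any matrix $X$ with $\ell$ columns, $\|X\|\le2\max_{x\in\mathcal N}|Xx|$.*
3. *([21, Section 2.7].) Let $X$ be a product of two centered jointly Gaussian variables whose standard deviations have product $\varsigma$. Then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{Ct^2\varsigma^2}$ for $|t|\le c/\varsigma$, with absolute constants.*
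4. *([22, equation (4.3.3) and Theorem 7.32.2].) For $s>0$, the shifted Jacobi polynomials $\psi_\ell(\lambda)=\sqrt{2\ell+s}\,P_\ell^{(s-1,0)}(1-2\lambda)$ are orthonormal for the weight $\lambda^{s-1}$ on $[0,1]$. For $\ell\le T$ and $0\le\lambda\le T^{-2}$, they satisfy $\psi_\ell(\lambda)^2\le C(\ell+1)^{2s-1}$, where $C$ depends only on $s$.*
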